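# The Optimal Rate of Online Simulation Optimization Under Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input of a simulation model switches among hidden regimes, the objective changes at every decision stage and never settles. We determine how well it can be optimized with a limited simulation budget. The setting is a Markov switching model with positive transition probabilities and arbitrary emission laws, together with a Matérn Gaussian process response of any smoothness and dimension. For each such model we find, up to logarithmic factors, the smallest optimality gap attainable at stage $t$ with $m$ replications per stage. It is an explicit covering functional of the Blackwell measure, the stationary law of the regime prediction. As a consequence, the convergence exponent, and the stage at which reusing old simulations starts to pay, are governed by dimensions of this measure, which can be fractal. For Gaussian, exponential and Poisson inputs, a policy that knows neither the parameters nor the number of regimes attains the same gap plus an unavoidable term $1/t$.

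## 1 Introduction

Demand, returns and arrival rates often alternate among a few unobserved regimes. A manager who chooses a decision by simulation must then solve a new problem in every period, because each observation changes the odds of the next regime. There is seldom time to solve it accurately from scratch, so outputs from earlier periods have to be reused.

Xia, Wang, Wang and Ng (2025) formulated this task. At stage $t$ the target is

$$\min_{x\in\mathcal X}\ \sum_{l=1}^R w_{t,l}\,z(x,\lambda_l),\tag{1}$$

where $z(x,\lambda)$ is the mean output under input parameter $\lambda$, and $w_t$ is the predictive distribution of the next regime. They pool all past outputs in one Gaussian process (GP) model of $z$. Their algorithmic guarantees let the effort within each stage tend to infinity and give no rate. This leaves open the question behind their design: what can be achieved with a finite budget per stage, and how much is reuse worth?

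The difficulty is that $w_t$ does not converge. It wanders over the simplex with a stationary law $\mu$, the Blackwell measure, which may have a density, be atomic, or live on a Cantor set. We prove that in all cases the best possible gap is, up to logarithmic factors,

$$\sup_{n\ge m}\ n^{-\alpha}\,U_\mu\!\left(n^{-\gamma},\,mt/n\right).\tag{2}$$

The exponents $\alpha$ and $\gamma$ depend only on the smoothness $\nu$ of the response. A batch of $n$ well-placed replications yields a gap $n^{-\alpha}$ and serves a ball of predictions of radius $n^{-\gamma}$. The accumulated budget pays for $mt/n$ batches, and $U_\mu$ is the probability that the current prediction is not served.

Our contributions are as follows.

1. We prove (2) as a lower bound for all policies and as an upper bound for one policy, separately for every regime model and for all $m$ and $t$.
2. For a fixed budget and decision dimension $d\ge R-1$, the convergence exponent solves an equation involving the Rényi dimensions of $\mu$.
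3. We locate the stage before which no form of reuse beats restarting. It is $m^{\gamma\min(d,R-1)}$ for typical Gaussian or exponential inputs. For a class of two-regime models with discrete inputs it is $m^{\gamma H/\chi}$, where $H$ is the entropy rate of the input and $\chi$ is the forgetting rate of the filter.
4. For Gaussian, exponential and Poisson inputs, ignorance of the parameters and of the number of regimes adds only $1/t$. With a fixed budget, simulation error therefore dominates input uncertainty.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main results, Section 5 gives the policy, and Section 6 evaluates the rates. Section 7 treats unknown models and Section 8 concludes. Proofs are in the appendices.

## 2 Related Works

Three lines of research bear on our results.

### 2.1 Simulation Optimization with Streaming Data and Reuse

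Song and Shanbhag (2019), Liu et al. (2024) and Wu et al. (2024) study streaming data for which the estimated objective converges. Feng and Staum (2017) analyze the reuse of outputs for estimation. Pearce and Branke (2017) use a joint GP over decisions and input parameters. Our problem is that of Xia et al. (2025). The finite-budget bounds of Wang et al. (2026) concern a single fixed objective.

### 2.2 Convergence Rates Under GP Priors

For one objective, nearly sharp Bayesian regret bounds are known for smooth priors in one dimension (Scarlett 2018) and for Brownian motion (Wang et al. 2022). Iwazaki (2025) obtains high-probability upper bounds for sufficiently smooth priors in any dimension. Our exponent $1-1/\nu$ for smooth responses is that of Polyak and Tsybakov (1990) for strongly convex problems.

For changing weights, the information-gain analyses of Krause and Ong (2011) and Paria et al. (2020), combined with Vakili et al. (2021), give the exponent $\nu/(2\nu+d)$ where they apply. Those bounds do not depend on the law of the weights. Our exponent is strictly larger unless $\nu=2$ and $d\le R-1$.

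Our search routine is a multiscale method with local polynomials, in the spirit of Shekhar and Javidi (2020). Its analysis for $\nu>2$ adapts a monotonicity argument of Suggala and Netrapalli (2020).

### 2.3 Fractal Geometry of Filters and Minimizers

The measure $\mu$ was introduced by Blackwell (1957), and Bárány et al. (2012) study its singularity. Marzen and Crutchfield (2017) relate its dimension to the memory needed for prediction. Fixed-point equations for Rényi dimensions also arise in quantization (Kesseböhmer et al. 2023).

Our two geometric lemmas are multidimensional relatives of results on Burgers turbulence. Lemma 4.5 builds on the gradient argument of Handa (1993). The Cameron–Martin shifts in Lemma 4.4 are in the spirit of Molchan (2017). The kernel $\min(1,r/|w-w'|)^d$ is that of Falconer and Howroyd (1997).

## 3 Problem Formulation

Throughout, $|\cdot|$ is the maximum norm, $\mathcal X=[0,1]^d$, and $\Delta$ is the probability simplex in $\mathbb R^R$.

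### 3.1 The Markov Switching Model

The regimes $S_t\in\{1,\dots,R\}$ form a stationary Markov chain with transition matrix $A$ and stationary vector $\pi$. We assume that all $A_{ij}$ are positive. Given the regimes, the inputs $\xi_t$ are independent with densities $f_{S_t}$ relative to some reference measure. Regime $l$ has input parameter $\lambda_l$, and $\lambda_1,\dots,\lambda_R$ are distinct points of a compact box $\Lambda$.

Put $M(\xi)=\operatorname{diag}(f_1(\xi),\dots,f_R(\xi))A$. The prediction $w_t=P(S_{t+1}=\cdot\mid\xi_1,\dots,\xi_t)$ satisfies

$$w_0=\pi,\qquad w_t=\frac{w_{t-1}M(\xi_t)}{w_{t-1}M(\xi_t)\mathbf 1}.$$

We use two standard facts.

**(F1)** The matrix $A$ contracts Hilbert's projective metric by a factor $\tau<1$, and diagonal matrices do not expand it (see Atar and Zeitouni 1997). Two filters fed the same last $k$ inputs therefore differ by at most $C\tau^k$. In particular, the prediction from an infinite stationary past exists. Its law is the *Blackwell measure* $\mu$.

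**(F2)** The joint law of $(\xi_1,\dots,\xi_j)$ and $(\xi_{j+1},\xi_{j+2},\dots)$ has a density in $[c,C]$ relative to the product of its marginals. This holds because the ratios $A_{il}/\pi_l$ lie in such an interval.

### 3.2 The Simulation Model and the Optimality Gap

**Assumption 3.1.** The response $z$ is a centered GP with covariance $k_\nu(x-x')k_\Lambda(\lambda,\lambda')$. Here $k_\Lambda$ is a Gaussian kernel, and $k_\nu$ has spectral density comparable to $(1+|\omega|^2)^{-\nu-d/2}$ for some $\nu>0$, as the Matérn kernel does. A replication at $(x,\lambda)\in\mathcal X\times\Lambda$ returns $z(x,\lambda)$ plus fresh $N(0,\sigma^2)$ noise, with $\sigma>0$. The response, the noise and the regime process with its inputs are independent.

This is the metamodel of Xia et al. with a Matérn factor in $x$. For $w\in\mathbb R^R$ write

$$Z_w=\sum_l w_l\,z(\cdot,\lambda_l),\qquad \operatorname{gap}_w(x)=Z_w(x)-\min_{\mathcal X}Z_w .$$

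At stage $t$, a *policy* observes $\xi_t$, runs at most $m$ replications at adaptively chosen pairs $(x,\lambda)$, and returns $\hat x_t$. It may randomize and may use all earlier outputs. Its performance is

$$\mathrm{GAP}_t=\mathbb E\operatorname{gap}_{w_t}(\hat x_t),$$

and $\mathrm{GAP}^*(m,t)$ is the infimum over policies. Xia et al. measure the gap against the realized regime. In expectation, their criterion exceeds ours by a quantity that no policy affects.

Until Section 7, the policy knows the regime model.

We write $N=mt$ and $\ell=\log(N+2)$. The notation $a\lesssim b$ means $a\le C\ell^Cb$, and $\approx$ means that both $\lesssim$ and $\gtrsim$ hold. Constants $c,C$ may depend on the model, but never on $m$, $t$ or $N$.

## 4 Theoretical Characterization of the Optimal Gap

### 4.1 The Main Theorem

Define

$$\kappa=\min\{(\nu-1)_+,1\},\qquad \alpha=\max\Big\{\frac12,\,1-\frac1\nu\Big\},\qquad \gamma=\frac{\kappa}{2\nu}.$$

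**Definition 4.1 (Uncovered mass).** A *ball* is a set $B(w,\rho)=\{w'\in\Delta:|w'-w|\le\rho\}$ with $w\in\Delta$ and $0\le\rho\le1$. Its cost at scale $r\in(0,1]$ is $\max(1,\rho/r)^d$. An $(r,K)$-*cover* is a union of balls of total cost at most $K$. Put

$$U_\mu(r,K)=\min\{1-\mu(W):W\text{ is an }(r,K)\text{-cover}\},$$

$$V_\mu(m,N)=\sup_{n\ge m}\ n^{-\alpha}\,U_\mu(n^{-\gamma},N/n),\qquad 1\le m\le N .$$

The minimum exists by compactness. The function $U_\mu$ is nonincreasing in both arguments and equals 1 for $K<1$. Hence $V_\mu$ is nonincreasing in both arguments, and

$$N^{-\alpha}\le V_\mu(m,N)\le m^{-\alpha},\qquad V_\mu(m,N)\le b^\alpha V_\mu(bm,bN)\quad(b\ge1).\tag{3}$$

**Theorem 4.2 (Optimal gap).** *In the setting of Section 3, every policy satisfies $\mathrm{GAP}_t\gtrsim V_\mu(m,mt)$ for all $m,t\ge1$. For each $m$, one policy satisfies $\mathrm{GAP}_t\lesssim V_\mu(m,mt)$ at all stages simultaneously.*

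Summing over $t$ gives the optimal cumulative gap as well.

The theorem is derived from a *two-phase problem*. The policy first runs $N$ replications. An independent $w\sim\mu$ is then revealed, and the policy runs $m$ more replications and returns a decision. Let $\mathcal R_\mu(m,N)$ be the infimum of the expected gap.

**Theorem 4.3 (Two-phase problem).** *For every probability measure $\mu$ on $\Delta$ and all integers $1\le m\le N$, we have $\mathcal R_\mu(m,N)\approx V_\mu(m,N)$. The constants do not depend on $\mu$.*

### 4.2 Geometry of Near-Optimal Decisions

Two lemmas explain the cost in Definition 4.1. A *level-$i$ cell* is a closed dyadic subcube $Q$ of $\mathcal X$ with side $h_i=2^{-i}$. Its center is $c_Q$. The first lemma shows that predictions within distance $h_i^\kappa$ share a few cells.

**Lemma 4.4 (Sharing).** *Let $B$ be a ball of radius $\rho$ and let $J\ge1$. Count the level-$i$ cells that contain a point $x$ with $\operatorname{gap}_w(x)\le Jh_i^\nu$ for some $w\in B$. The expected count is at most*

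$$C\,(J(i+1))^C\max(1,\rho/h_i^\kappa)^d .$$

The second lemma shows that distant predictions rarely share a cell. For $\nu>1$ and $\delta>0$, call a level-$i$ cell $Q$ *$\delta$-critical for $w$* if $\min_Q\operatorname{gap}_w\le h_i^\nu$ and $|\nabla Z_w(c_Q)|\le\delta$.

**Lemma 4.5 (Separation).** *Let $\nu>1$ and $w,w'\in\Delta$. The expected number of level-$i$ cells that are $\delta$-critical for both is at most $C(i+1)^C\min(1,\delta/|w-w'|)^d$.*

### 4.3 Convergence Exponents and the Value of Reuse

For $0<q<1$, the upper Rényi dimension of $\mu$ is

$$D_q=\limsup_{r\to0}\frac{\log\sum_E\mu(E)^q}{(1-q)\log(1/r)},$$

where $E$ ranges over the cubes of a grid of side $r$.

**Corollary 4.6 (Fixed budget).** *Let $d\ge R-1$ and fix $m$. Then*

$$\liminf_{t\to\infty}\frac{-\log\mathrm{GAP}^*(m,t)}{\log t}$$

*is the unique positive solution $a$ of*

$$a\,\big(1+\gamma D_{1/(1+a)}\big)=\alpha.\tag{4}$$

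Let $\overline D=\lim_{q\uparrow1}D_q$. Let $\underline D$ be the $\mu$-essential supremum of the lower local dimension $\liminf_{\rho\to0}\log\mu(B(w,\rho))/\log\rho$. Restarting at every stage attains a gap $\lesssim m^{-\alpha}$, by Theorem 5.1 below.

**Corollary 4.7 (When reuse pays).** *Let $d$ be arbitrary, let $t=\lceil m^\theta\rceil$ with $\theta>0$, and let $m\to\infty$.*

*(i) If $\theta<\gamma\min(d,\underline D)$, then $\mathrm{GAP}^*(m,t)\approx m^{-\alpha}$.*

*(ii) If $\theta>\gamma\min(d,\overline D)$, then $\mathrm{GAP}^*(m,t)=O(m^{-\alpha-\varepsilon})$ for some $\varepsilon>0$.*

In case (i), polynomially many stages of stored output are worth at most a logarithmic factor. The two thresholds coincide in both families of Section 6.

## 5 A Rate-Optimal Online Algorithm

### 5.1 The Search Routine

The basic routine prepares decisions for a whole set $W$ of predictions. Put $n_i=h_i^{-2\nu}$ and $\epsilon_i=\ell^3h_i^\nu$.

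> **Algorithm 1: SEARCH$(W,n,\text{budget})$**
>
> Initially $\mathcal X$ is the only active cell. For $i=0,1,\dots$, as long as $n_i\le n$ and the remaining budget covers step 1:
>
> 1. For each $\lambda_l$ and each point of the grid $(h_i/\lceil\nu\rceil)\mathbb Z^d$ in an active cell, average $\lceil n_i\rceil$ new replications. Adjacent cells share their common grid points.
> 2. On each active cell, interpolate the averages by polynomials of degree $\lceil\nu\rceil$ in each variable. Let $\hat Z_w$ be their combination with weights $w$.
> 3. Retain a cell $Q$ if, for some $w\in W$, $\min_Q\hat Z_w$ is within $2\epsilon_i$ of the minimum of $\hat Z_w$ over all active cells. The children of the retained cells are the next active cells.
>
> Given $w\in W$, return a minimizer of $\hat Z_w$ from the last completed level. If no level was completed, return any point.

### 5.2 Budget Allocation Across Predictions and Stages

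For the two-phase problem, let $n$ range over $\{m,2m,4m,\dots\}\cap[m,N]$. There are at most $2\ell$ such values. A *plan* assigns to each of them an $(n^{-\gamma},N/n)$-cover $W_n$. We use the plan whose covers attain $U_\mu$.

In the first phase, run SEARCH$(W_n,n,N/(2\ell))$ for every $n$. When $w$ is revealed, let $n(w)$ be the largest $n$ with $w\in W_n$, and return the decision from that run. If there is no such $n$, set $n(w)=m$ and run SEARCH$(\{w\},m,m)$.

For the online problem, group the stages into epochs $[2^k,2^{k+1})$. In each epoch, $\lceil m/2\rceil$ replications per stage execute a first phase for use in the next epoch. The other replications serve as the second phase for the current prediction. Appendix E specifies the start-up.

### 5.3 Algorithm Convergence Analysis

**Theorem 5.1.** *Let $W$ be an $(n^{-\gamma},K)$-cover, where $n,K\ge1$ and $nK\le N$. With any budget between $nK/(2\ell)$ and $N$, Algorithm 1 satisfies $\mathbb E\operatorname{gap}_w(\hat x)\lesssim n^{-\alpha}$ for every $w\in W$. The constants do not depend on the positions of $\lambda_1,\dots,\lambda_R$ in $\Lambda$.*

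This gives the upper bound in Theorem 4.3. Indeed, $n(w)=n$ implies $w\notin W_{2n}$, where $W_{2n}=\emptyset$ if $2n>N$. Therefore

$$\int n(w)^{-\alpha}\,\mu(dw)\le\sum_n n^{-\alpha}\,U_\mu\big((2n)^{-\gamma},N/(2n)\big)\le4\ell\,V_\mu(m,N).\tag{5}$$

## 6 Worked Examples

### 6.1 Gaussian and Exponential Emissions Case

**Corollary 6.1.** *Let $R\ge2$ and $s=\min(d,R-1)$. For every regime model,*

$$\mathrm{GAP}^*(m,t)\lesssim\min\{m^{-\alpha},\ (mt)^{-\alpha/(1+s\gamma)}\}.$$

*The reverse bound holds whenever $\mu$ has a nonzero absolutely continuous part. For Gaussian inputs with a common variance, or exponential inputs, and any distinct means, this is the case for almost every $A$.*

When $\mu$ has such a part, $\underline D=\overline D=R-1$, and we obtain the following values.

| $\nu$ | Gap for fixed $m$ | Reuse pays beyond stage |
|---|---|---|
| $1/2$ | $t^{-1/2}$ | $1$ |
| $3/2$ | $t^{-3/(6+s)}$ | $m^{s/6}$ |
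| $2$ | $t^{-2/(4+s)}$ | $m^{s/4}$ |
| $5/2$ | $t^{-3/(5+s)}$ | $m^{s/5}$ |

The exponent is not monotone in $\nu$, and $\nu=2$ is the hardest case. The minimizer of a rough response jumps among a few locations as $w$ varies. The minimizer of a very smooth response sweeps out a surface, but it is cheap to locate.

### 6.2 Two-Regime Discrete Emissions Case

Let $R=2$ and $\det A\ne0$, and let the inputs take finitely many values with all $f_l(\xi)>0$. Let $I$ be the segment joining the rows of $A$. Suppose that the filter maps for different input values send $I$ to disjoint subintervals.

For an input word $u$, let $P(u)$ be its probability, $M_u$ the product of its matrices, and $I_u$ the image of $I$ under its filter map. Disjointness gives $\mu(I_u)=P(u)$. The map has derivative $\det M_u/(wM_u\mathbf 1)^2$, so the length of $I_u$ is comparable to $|\det M_u|/P(u)^2$. By (F1), the maps are contractions in the log-odds coordinate, and $\mu$ is the Gibbs measure of the Hölder potential $\log P(\xi_0\mid\xi_{-1},\xi_{-2},\dots)$.

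We use a theorem of Rand (1989) and Pesin and Weiss (1997). It concerns Gibbs measures of Hölder potentials on the attractor of finitely many smooth interval contractions with nonzero derivatives and disjoint images. For such a measure, $\beta(q)=(1-q)D_q$ is analytic and is the root of $\lim_kk^{-1}\log\sum_{|u|=k}\mu(I_u)^q|I_u|^\beta=0$. The local dimension is almost everywhere $-\beta'(1)$, which equals the entropy divided by the Lyapunov exponent.

In our setting, $\beta(q)$ is therefore the root of

$$\lim_{k\to\infty}\frac1k\log\sum_{|u|=k}P(u)^{q-2\beta}\,|\det M_u|^\beta=0 .$$

Together with (4), this determines the convergence exponent for every $d$. If $H$ is the entropy rate of the input, then

$$\underline D=\overline D=H/\chi,\qquad \chi=-\mathbb E\log|\det M(\xi_1)|-2H .$$

Thus reuse starts to pay at stage $m^{\gamma H/\chi}$.

For example, let the regime switch with probability $p$, and let a binary signal misreport it with probability $\delta$. The images are disjoint when $0<\delta<p<1/2$, and then $\chi=-\log[\delta(1-\delta)(1-2p)]-2H$.

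## 7 Extensions to Unknown Parameters and Number of Regimes

Suppose now that the inputs are Gaussian with known variance, exponential, or Poisson. The means $\lambda_l$ lie in the interior of a compact interval $\Lambda$, with $\Lambda\subset(0,\infty)$ in the last two cases. Write $\vartheta=(\lambda_1,\dots,\lambda_R,A)$.

**Theorem 7.1 (Adaptation).** *For each $m$ there is a policy, depending on neither $R$ nor $\vartheta$, such that for every $R$ and $\vartheta$,*

$$\mathrm{GAP}_t\lesssim V_\mu(m,mt)+1/t .$$

*Conversely, fix $\vartheta$ and a neighborhood of it. For all large $t$, every policy has $\mathrm{GAP}_t\ge c/t$ somewhere in that neighborhood, whatever its simulation budget.*

By (3), the term $1/t$ is of smaller order when $m$ is fixed.

## 8 Summary

The optimal gap under regime switching is determined, up to logarithms, by how much of the Blackwell measure the accumulated budget can cover. This yields the convergence exponent, the value of reuse and the cost of input uncertainty.

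Some questions remain. We count replications rather than arithmetic operations, assume that $\nu$ is known, and do not optimize the logarithmic factors. A Gaussian kernel in $x$ corresponds formally to $\nu=\infty$ and is not covered. Whether an expected-improvement rule attains (2) is open.

## Appendix A. Conventions and Gaussian Facts

For bounded $N$, the upper bounds are trivial and the lower bounds follow from those for a larger budget. We therefore take $N$ large. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

Extend $z$ to $\mathbb R^d\times\Lambda$. Put $\|w\|_\Lambda^2=\sum_{l,l'}w_lw_{l'}k_\Lambda(\lambda_l,\lambda_{l'})$. Then $Z_w$ has the law of $\|w\|_\Lambda Z$, where $Z$ has covariance $k_\nu$. On $\Delta$ we have $c\le\|w\|_\Lambda\le C$.

The reproducing kernel Hilbert space $\mathcal H$ of $k_\nu$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Fix a multiple $g$ of some $k_\Lambda(\cdot,\lambda_0)$ with $g\ge2$ on $\Lambda$. For $f\in\mathcal H$, the function $f\otimes g$ has Cameron–Martin norm at most $C\|f\|_{\mathcal H}$. Adding it to $z$ adds $g_wf$ to $Z_w$, where $g_w=\sum_lw_lg(\lambda_l)$.

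Fix a smooth $\varphi$ with values in $[0,1]$ that equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. A polynomial is regarded as an element of $\mathcal H$ after multiplication by $\varphi(x/2)$, which equals 1 on $\mathcal X$.

We use the following standard facts (see Bogachev 1998, Adler and Taylor 2007).

**(G1) Scaling.** For $\psi\in C_c^\infty$ and $h\le1$, Fourier scaling gives $\|\psi((\cdot-x)/h)\|_{\mathcal H}\le C_\psi h^{-\nu}$.

**(G2) Regularity.** Let $p=\lceil\nu\rceil-1$. The increments of the order-$p$ derivatives of $Z$ over a distance $r\le1$ have variance at most $Cr^{2(\nu-p)}\log(e/r)$. The theorems of Dudley and Fernique then give a random $L$ with $P(L>u)\le Ce^{-cu^2}$ and two properties. On $\mathcal X$, the derivatives of each $z(\cdot,\lambda_l)$ up to order $p$ are bounded by $L$. Those of order $p$ have modulus of continuity $Lr^{\nu-p}\log(e/r)$.

In particular, with $\bar\nu=\min(\nu,2)$ and $|y-x|\le r\le1$,

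$$|Z_v(y)-Z_v(x)-\nabla Z_v(x)\cdot(y-x)|\le CL|v|\,r^{\bar\nu}\log(e/r).\tag{6}$$

The gradient term is omitted when $\nu\le1$. When $\nu>1$, we also have $|\nabla Z_v(y)-\nabla Z_v(x)|\le CL|v|r^\kappa\log(e/r)$.

**(G3) Shifts.** For $F$ in the Cameron–Martin space,

$$\mathbb E\Psi(z)=\mathbb E\big[\Psi(z+F)e^{-\hat F-\|F\|^2/2}\big],\qquad \hat F\sim N(0,\|F\|^2).$$

By Hölder's inequality, $P(z+F\in E)\le e^{(q-1)\|F\|^2/2}P(z\in E)^{1-1/q}$ for $q>1$.

**(G4) Posterior variance.** Given adaptively chosen replications at points $y_j\in\mathcal X\times\Lambda$, the posterior is Gaussian and obeys the kriging formulas. By Cauchy–Schwarz, a bounded linear functional $\mathsf T$ has posterior variance at least

$$\frac{\mathsf T(F)^2}{\|F\|^2+\sigma^{-2}\sum_jF(y_j)^2}$$

for every nonzero $F$ in the Cameron–Martin space. Given exact values of linear functionals that vanish on $F$, its conditional variance is at least $\mathsf T(F)^2/\|F\|^2$.

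**(G5) Interior minima.** Let $\mathcal X_0=[1/4,3/4]^d$. The law of $Z$ charges every uniform neighborhood of an element of $\mathcal H$. Hence there is $c_0>0$ such that, for each $w\in\Delta$, with probability at least $c_0$ we have $\operatorname{gap}_w\ge c_0$ on $\mathcal X\setminus\mathcal X_0$.

## Appendix B. Proofs for Section 4.2

### B.1 Proof of Lemma 4.4

We first treat a level $j\ge1$ with the smaller tolerance $\eta h^\nu$, where $h=h_j$ and $\eta=j^{-2}$. Enlarging $B$, we may assume $\rho\ge h^\kappa$. The idea is that a cheap shift turns a nearly optimal cell into the optimal location for many predictions at once.

*Step 1: the shift.* For a level-$j$ cell $Q$, let $Q^+=\{y\in\mathcal X:|y-c_Q|<2dh\}$. Define

$$f_Q(y)=\begin{cases}-32\eta\sum_{k=1}^j2^{-k\nu}\varphi(2^k(y-c_Q)),&\nu\le2,\\[2pt] 32\eta\,\|y-c_Q\|_2^2,&\nu>2.\end{cases}$$

By (G1), $\|f_Q\|_{\mathcal H}\le C/j$. For $x\in Q$ and $y\in\mathcal X\setminus Q^+$, we have $h\le|y-x|\le2|y-c_Q|$ and

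$$f_Q(y)-f_Q(x)\ge2\eta|y-x|^{\bar\nu}.\tag{7}$$

For $\nu\le2$, this holds because every bump equals 1 at $x$, while the bump with $2^{-k}\le|y-c_Q|\le2^{1-k}$ vanishes at $y$. For $\nu>2$, it follows from $\|x-c_Q\|_2^2\le dh^2/4$.

*Step 2: the predictions captured.* Let $B^+$ consist of the vectors $w+v$ with $w\in B$, $\sum_lv_l=0$ and $|v|\le c_1\rho$. Choose $c_1$ so small that $g_{w'}\ge1$ on $B^+$. Let $m_Q(z)$ be the fraction of the volume of $B^+$ on which all minimizers of $Z_{w'}$ lie in $Q^+$. (For $R=1$, volume means counting measure.) The sets $Q^+$ have bounded overlap, so $\sum_Qm_Q\le C$.

Let $E_Q$ be the event that $L\le j$ and $\operatorname{gap}_w(x)\le\eta h^\nu$ for some $x\in Q$ and $w\in B$. On $E_Q$, consider the vectors $v$ with

$$\sum_lv_l=0,\qquad |v|\le cj^{-4}\rho,\qquad |\nabla Z_v(x)|\le c\eta h^\kappa .$$

The last condition is dropped if $\nu\le1$. For small $c$ and $y\notin Q^+$, inequality (6) gives $|Z_v(y)-Z_v(x)|<\eta|y-x|^{\bar\nu}$. Also $Z_w(y)-Z_w(x)\ge-\eta|y-x|^{\bar\nu}$. By (7), after the shift by $f_Q\otimes g$, all minimizers for $w+v$ lie in $Q^+$.

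The linear map $v\mapsto\nabla Z_v(x)$ has rank at most $d$ and norm at most $Cj$. The admissible vectors $v$ therefore include a box with at most $d$ sides of length $cj^{-4}h^\kappa$ and all other sides of length $cj^{-4}\rho$. Since $B^+$ has volume at most $C\rho^{R-1}$,

$$E_Q\subset\{m_Q(z+f_Q\otimes g)\ge v_0\},\qquad v_0=cj^{-4R}(h^\kappa/\rho)^d .$$

*Step 3: summation.* Apply (G3) with $q=j+1$, and use $P^{1-1/q}\le2^dP+2^{-dj}$ for $P\in[0,1]$. With Markov's inequality, this gives

$$\sum_QP(E_Q)\le C\sum_Q\big(\mathbb Em_Q/v_0+2^{-dj}\big)\le C/v_0 .$$

The event $L>j$ adds at most $C2^{dj}e^{-cj^2}\le C$ to the expected count.

*Step 4: general tolerance.* Put $j=i-\lceil\nu^{-1}\log_2(J(i+1)^2)\rceil$, so that $2^{d(i-j)}\le C(J(i+1))^C$. If $j\le0$, this already bounds the number of all level-$i$ cells. Otherwise $Jh_i^\nu\le j^{-2}h_j^\nu$, so each counted cell lies in a level-$j$ cell counted in Step 3. ∎

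### B.2 Proof of Lemma 4.5

Write $w'=aw+v$, with $v$ orthogonal to $w$ for $\|\cdot\|_\Lambda$. Then $|a|\le C$ and $\sum_lv_l=1-a$, so $|w'-w|\le(R+1)|v|$. The $\lambda_l$ are distinct, so $\|\cdot\|_\Lambda$ is a norm and $\|v\|_\Lambda\ge c|w-w'|$.

If $Q$ is critical for both predictions, then $|\nabla Z_v(c_Q)|\le C\delta$. This event is independent of $Z_w$ and has probability at most $C\min(1,\delta/|w-w'|)^d$. Multiply by the probability that $Q$ is critical for $w$, sum over $Q$, and apply Lemma 4.4 with $\rho=0$ and $J=1$. ∎

## Appendix C. Proof of Theorem 5.1

Let $i^*\le C\ell$ be the largest level with $n_{i^*}\le n$, and let $I$ be the last completed level. If level 0 is unaffordable, then $n\le C\ell$ and there is nothing to prove.

### C.1 Reduction to a Moment Bound

Outside an event of negligible probability, $L\le\ell$ and every average at level $i$ has error at most $\ell h_i^\nu$. Since the gap is at most $2L$, the exceptional event contributes negligibly. We work on its complement.

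Interpolation reproduces Taylor polynomials of degree $p$. By (G2), the error $\hat Z_{w'}-Z_{w'}$ on each active cell is at most $C\ell^2h_i^\nu\le\epsilon_i$, for all $w'\in\Delta$. If $\nu>2$, the error is also $(\epsilon_i/h_i)$-Lipschitz on each active cell.

By induction, every minimizer of $Z_{w'}$ with $w'\in W$ stays in an active cell. Each retained level-$k$ cell contains a point with gap at most $4\epsilon_k$ for some $w'\in W$. Let $Y_k$ be the number of all level-$k$ cells with this property. It depends only on $z$, and $Y_0=1$. Levels $0,\dots,i+1$ need at most $C\sum_{k\le i}n_kY_k$ replications. Hence

$$\mathbf 1\{I=i\}\le\frac{C\ell}{nK}\sum_{k\le i}n_kY_k\qquad(i<i^*).\tag{8}$$

Fix $w\in W$. We will construct functions $\Gamma_i$ of $z$, not depending on $W$, that bound the gap when $I=i$ and satisfy

$$\mathbb E\big[\Gamma_iY_k\mathbf 1\{L\le\ell\}\big]\lesssim n_i^{-\alpha}K\qquad(k\le i\le i^*).\tag{9}$$

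Applied with $k=0$ to the cover $\{w\}$, this also gives $\mathbb E[\Gamma_{i^*}\mathbf 1\{L\le\ell\}]\lesssim n^{-\alpha}$. Since $\alpha<1$, (8) and (9) then yield

$$\mathbb E\operatorname{gap}_w(\hat x)\lesssim n^{-\alpha}+\sum_{i<i^*}n_i^{1-\alpha}/n\lesssim n^{-\alpha}.$$

For $\nu\le2$, take $\Gamma_i=2\epsilon_i=2\ell^3n_i^{-1/2}$. Then (9) follows from Lemma 4.4, because $h_k^\kappa\ge n^{-\gamma}$.

### C.2 The Case $\nu>2$

Write $h=h_i$ and $\delta=2\epsilon_i/h$, so that $\delta^2=4\ell^6n_i^{-\alpha}$.

*Step 1: definition of $\Gamma_i$.* Let $x^*$ minimize $Z_w$. When $I=i$,

$$\operatorname{gap}_w(\hat x)\le\delta\min(h,|\hat x-x^*|).$$

To see this, note that the gap is at most the difference of the interpolation errors at the two points, which is at most $2\epsilon_i=\delta h$. If their cells do not touch, then $|\hat x-x^*|\ge h$. If they touch, the interpolants agree on the intersection. That intersection contains a point within $|\hat x-x^*|$ of both points, and the Lipschitz bound applies.

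For a coordinate $a$, let $\Gamma_{i,a}(z)$ be the supremum of $\operatorname{gap}_w(x)$ over all $x$ such that $\operatorname{gap}_w(x)\le\delta\min(h,|x_a-x_a^*|)$ for some minimizer $x^*$. Take $\Gamma_i=\sum_a\Gamma_{i,a}$.

*Step 2: flat cells.* Call a coordinate *free* for a cell if the cell touches neither of the two corresponding faces of $\mathcal X$. Let $X_k(w',b)$ count the level-$k$ cells at whose center all partial derivatives of $Z_{w'}$ in free coordinates have size at most $b$.

Write $W=\bigcup_jB(w^j,\rho_j)$ and $b_j=\ell^4\max(\rho_j,h_k)$. Suppose $L\le\ell$. At a point with gap at most $4\epsilon_k$, steps of $\pm h_k$ show that the free partial derivatives have size at most $4\epsilon_k/h_k+CLh_k$. Moving to the center of the cell and to $w^j$ changes them by at most $CL(h_k+\rho_j)$. Thus

$$Y_k\le\sum_jX_k(w^j,b_j),\qquad \sum_j(b_j/h_k)^d\lesssim K.\tag{10}$$

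We claim that, for $b\ge h_i$ and $b'\ge h_k$,

$$\mathbb E[X_i(w,b)\,X_k(w',b')]\le C(i+1)(b/h_i)^d(b'/h_k)^d.\tag{11}$$

Given $\nabla Z_{w'}(y)$, the covariance of $\nabla Z_w(x)$ is at least $c|x-y|^2$ times the identity. Indeed, for a unit vector $v$, apply (G4) to $f\otimes g$ with

$$f(x')=\big(v\cdot(x'-y)\big)\big(v'\cdot(x'-y)\big),\qquad v'=(x-y)/\|x-y\|_2 .$$

This function has bounded norm, $\nabla f(y)=0$, and $v\cdot\nabla f(x)\ge|x-y|$.

A level-$i$ cell with center $x$ and $d'$ free coordinates is therefore counted with conditional probability at most $(Cb/(h_i+|x-y|))^{d'}$. The centers of such cells form a bounded number of $d'$-dimensional grids of mesh $h_i$. Summing gives

$$\mathbb E[X_i(w,b)\mid\nabla Z_{w'}(y)]\le C(i+1)(b/h_i)^d.$$

Gradients have bounded densities, so $\mathbb EX_k(w',b')\le C(b'/h_k)^d$. Summing over the level-$k$ centers $y$ proves (11).

*Step 3: averaging over tilts.* Let $F=x_a\otimes g/g_w$ and $z_u=z+uF$, which replaces $Z_w$ by $Z_w+ux_a$. Let $\zeta(u)$ be the $a$th coordinate of a minimizer of $Z_w+ux_a$. Every such selection is nonincreasing in $u$.

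Take $x$ and $x^*$ as in the definition of $\Gamma_{i,a}(z_u)$, and suppose $D=x_a^*-x_a>0$. Comparing a minimizer at $u+2\delta$ with $x$ gives $\zeta(u+2\delta)\le x_a+D/2$. Also $\zeta(u-2\delta)\ge x_a^*$. The case $D<0$ is symmetric. Hence

$$\Gamma_{i,a}(z_u)\le2\delta\min\{h,\ \zeta(u-2\delta)-\zeta(u+2\delta)\}.\tag{12}$$

Put $u_0=h/\ell$ and suppose $L\le\ell$. For $|u|\le u_0+2\delta$, each minimizer lies in a cell counted by $X_i(w,\ell^4h)$, because the free partial derivatives of the tilted function vanish there. Let $O$ be the $h$-neighborhood of the projection of these cells onto axis $a$. Its length is at most $3hX_i(w,\ell^4h)$.

Let $\psi(u)$ be the length of $O\cap(-\infty,\zeta(u)]$. For $|u|\le u_0$, the minimum in (12) is at most $\psi(u-2\delta)-\psi(u+2\delta)$. Since $\psi$ is monotone, this difference integrates to at most $4\delta$ times the length of $O$. Therefore

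$$\frac1{2u_0}\int_{-u_0}^{u_0}\Gamma_{i,a}(z_u)\,du\le12\,\ell\,\delta^2X_i(w,\ell^4h).\tag{13}$$

*Step 4: conclusion.* Apply (G3) to $\Psi=\Gamma_{i,a}X_k(w^j,b_j)$ and the shift $uF$, where $|u|\le u_0$. Since $k\le i$, the count $X_k(w^j,b_j)$ for $z_u$ is at most $X_k(w^j,2b_j)$ for $z$. The density is at most $e$ when $|\hat F|\le\ell$. The events $|\hat F|>\ell$ and $L>\ell$ contribute negligibly, because $\Psi\le N^C$ and the density has a bounded second moment.

Averaging over $u$ and using (13) and (11), we get

$$\mathbb E[\Gamma_{i,a}X_k(w^j,b_j)]\lesssim\delta^2(b_j/h_k)^d .$$

With (10), this proves (9). ∎

## Appendix D. Proof of the Lower Bound in Theorem 4.3

### D.1 The Case $\nu>1$

*Step 1: a diffuse part of $\mu$.* Let $N_1=\ell^{C_1}N$, with $C_1$ chosen below. Pick $n\in[m,2N_1]$ such that

$$n^{-\alpha}u\ge\tfrac12V_\mu(m,N_1),\qquad\text{where } u=U_\mu(r,K),\quad r=n^{-\gamma},\quad K=N_1/n .$$

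By (3), $u\ge1/(2N_1)$ and $V_\mu(m,N_1)\gtrsim V_\mu(m,N)$. Put $\theta=(1+\log(1/u))/K$, which is at most $2\ell/K$ for large $N$.

Start with $E=\Delta$. While some ball $B$ satisfies $\mu(E\cap B)>\theta\operatorname{cost}(B)\mu(E)$, remove it from $E$. Each removal costs less than $1/\theta$ and multiplies $\mu(E)$ by at most $e^{-\theta\operatorname{cost}(B)}$.

If the total cost so far is at most $K$, then $\mu(E)\ge u$, so that cost is in fact at most $\theta^{-1}\log(1/u)$. One more removal therefore keeps the total below $K$. Every ball costs at least 1, so the process ends, with $\mu(E)\ge u$.

The measure $\bar\mu=\mu(\cdot\mid E)$ satisfies $\bar\mu(B(w,\rho))\le\theta(\rho/r)^d$ for $r\le\rho\le1$. Summing over dyadic radii gives

$$\int\min(1,r/|w-w'|)^d\,\bar\mu(dw')\le C\ell^2/K.\tag{14}$$

Since $\mu\ge u\bar\mu$, it suffices to show $\mathcal R_{\bar\mu}(m,N)\gtrsim n^{-\alpha}$. Fix a policy and let $w\sim\bar\mu$.

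*Step 2: heavily simulated cells are rarely useful.* Choose the level whose side $h$ satisfies $\frac12n^{-1/(2\nu)}<h\le n^{-1/(2\nu)}$, so that $h^\kappa\le r$. Put $\delta=\ell^3r$, and let $p_Q=\bar\mu\{w:Q\text{ is }\delta\text{-critical for }w\}$. Lemma 4.5 and (14) give

$$\mathbb E\sum_Qp_Q^2\le\ell^{C_2}/K,$$

where $C_2$ does not depend on $C_1$.

Call a cell *heavy* if more than $n$ first-phase replications have their decision within distance $h$ of it. There are at most $CN/n$ heavy cells. The prediction $w$ is independent of $z$ and of the first phase. By Cauchy–Schwarz,

$$P(\text{some heavy cell is critical for }w)\le\mathbb E\sum_{Q\text{ heavy}}p_Q\le\Big(\frac{CN}n\cdot\frac{\ell^{C_2}}K\Big)^{1/2}.$$

With $C_1=C_2+1$, this tends to zero.

*Step 3: elsewhere the gradient is uncertain.* Let $\hat Q$ be a cell containing $\hat x$. If $\hat Q$ is not heavy, then at most $n+m\le2n$ replications lie within $h$ of $\hat x$. Apply (G4) to $\psi((\cdot-\hat x)/h)\otimes g$, where $\psi(x)=x_1\varphi(x)$. The posterior variance of $\partial_1Z_w(\hat x)$ is at least

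$$\frac{ch^{-2}}{h^{-2\nu}+n}\ge ch^{2\nu-2}.$$

Whatever the posterior mean is, it follows that

$$P\big(\hat Q\text{ is not heavy and }|\nabla Z_w(\hat x)|\le\varepsilon h^{\nu-1}\big)\le C\varepsilon .$$

*Step 4: conclusion.* Fix a small constant $\varepsilon$. With probability at least $c_0/2$, the event of (G5) holds, $L\le\ell$, and the events bounded in Steps 2 and 3 both fail. There are then three cases.

- If $\hat x\notin\mathcal X_0$, the gap is at least $c_0$.
- Suppose $\hat x\in\mathcal X_0$ and $|\nabla Z_w(\hat x)|>\varepsilon h^{\nu-1}$. Move a distance $r'=(\varepsilon h^{\nu-1}/\ell^3)^{1/\kappa}$ downhill along the steepest coordinate. By (6), the gap is at least $\varepsilon h^{\nu-1}r'/2$. This is $\gtrsim h^{2\nu\alpha}$, because $(\nu-1)(1+1/\kappa)=2\nu\alpha$.
- Otherwise $\hat Q$ is heavy, and hence not critical. By (G2), $|\nabla Z_w(c_{\hat Q})|\le h^{\nu-1}+C\ell^2h^\kappa\le\delta$. So the gap exceeds $h^\nu\ge h^{2\nu\alpha}$.

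In each case the gap is $\gtrsim n^{-\alpha}$. ∎

### D.2 The Case $\nu\le1$

Here $\gamma=0$ and $V_\mu(m,N)=N^{-1/2}$. We may reveal $w$ at the start and allow $2N$ replications. By (G5), we may assume $P(\hat x\in\mathcal X_0)\ge c_0/2$, since otherwise the expected gap is at least $c_0^2/2$.

Choose $h$ with $h^{2\nu}=1/(N\ell^4)$. For $x\in\mathcal X_0$, put

$$\mathsf T_x=Z_w(x)-\tfrac12\big[Z_w(x+he_1)+Z_w(x-he_1)\big],$$

so that $\operatorname{gap}_w(x)\ge(\mathsf T_x)_+$.

Let $S$ be the spectral density. The prior variance of $\mathsf T_x$ is at least $c\int(1-\cos h\omega_1)^2S\,d\omega\ge ch^{2\nu}$. Its covariance with any output has size at most $C\int(1-\cos h\omega_1)S\,d\omega\le C\ell h^{2\nu}$. By the kriging formula, any design reduces its variance by at most

$$v=CN\ell^2h^{4\nu}=Ch^{2\nu}/\ell^2 .$$

The posterior mean of $\mathsf T_x$ is a martingale with conditionally Gaussian increments, whose conditional variances sum to at most $v$. Its final value is therefore sub-Gaussian with variance parameter $v$. Over a grid in $\mathcal X_0$ of mesh $N^{-2/\nu}$, the largest absolute posterior mean has expectation at most $C\sqrt{v\ell}=o(h^\nu)$.

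When $\hat x\in\mathcal X_0$, round it to a grid point $\bar x$. By (G2), this changes the expected gap by $o(h^\nu)$. The posterior standard deviation of $\mathsf T_{\bar x}$ is at least $ch^\nu$. Hence the expected gap is at least

$$ch^\nu P(\hat x\in\mathcal X_0)-o(h^\nu)\gtrsim N^{-1/2}.\qquad∎$$

## Appendix E. Proof of Theorem 4.2

Let $k=\lceil\ell^2\rceil$, so that $\tau^k$ is negligible. Changing $w$ by $v$ changes every gap by at most $CL|v|$.

*Early stages.* If $t\le k$, then $V_\mu(m,N)\approx m^{-\alpha}\approx N^{-\alpha}$ by (3). A fresh search for $w_t$ attains this value. For the lower bound, reveal all the inputs in advance and apply Theorem 4.3, with both budgets equal to $N$, to the law of $w_t$.

*Upper bound for $t>k$.* Draw an artificial infinite past from its conditional law given $\xi_1,\dots,\xi_t$. The resulting prediction $\tilde w$ has law $\mu$ and is within $C\tau^t$ of $w_t$. It is independent of $z$ and of the first phase run in the preceding epoch. Apply the policy of Section 5.2 to $\tilde w$.

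The first phase has $N'\ge mt/8$ replications. For the second phase take $m'=\max(1,\lfloor m/2\rfloor)$. This is feasible also for $m=1$, because a search with budget 1 runs no replication. By Theorem 4.3 and (3), the gap is $\lesssim V_\mu(m',N')\le CV_\mu(m,mt)$.

*Lower bound for $t>k$.* By (F2), making the last $k$ inputs independent of the first $t-k$ changes the expected gap by at most a constant factor. Give the last block its own stationary infinite past, and let $w\sim\mu$ be the resulting prediction. By (F1), $|w-w_t|\le C\tau^k$.

The first $t-k$ stages are now independent of $w$. A two-phase policy can reproduce the remaining stages by drawing the last block from its conditional law given $w$. Therefore

$$\mathrm{GAP}_t\ge c\,\mathcal R_\mu(km,mt)-C\tau^k .$$

Finally, (3) and monotonicity give $V_\mu(km,mt)\ge k^{-\alpha}V_\mu(m,mt)$, and Theorem 4.3 completes the proof. ∎

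## Appendix F. Proofs of the Corollaries

Let $p_1\ge p_2\ge\cdots$ be the masses of the grid cubes of side $r$. For $a>0$, put $q=1/(1+a)$ and $\Sigma(r)=\sum_jp_j^q\ge1$. The part of $\Delta$ in a grid cube lies in a ball of cost 1, and $p_j\le(\Sigma(r)/j)^{1/q}$. Hence

$$U_\mu(r,K)\le\sum_{j>K}p_j\le CK^{-a}\,\Sigma(r)^{1/q}.\tag{15}$$

**Proof of Corollary 4.6.** The case $\gamma=0$ is immediate, so let $\gamma>0$. Put $T(r)=\sup_{K>0}K^aU_\mu(r,K)$.

Since $d\ge R-1$, an $(r,K)$-cover meets at most $CK$ grid cubes. Thus

$$p_j\le\frac2j\sum_{i>j/2}p_i\le CT(r)\,j^{-1-a}.$$

At most $Cr^{-R}$ of the masses are nonzero, so $\Sigma(r)\le CT(r)^q\log(2/r)$. Together with (15), this gives $\limsup_{r\to0}\log T(r)/\log(1/r)=aD_q$.

Substituting $N=nK$ shows that $\sup_NN^aV_\mu(m,N)$ is finite exactly when $\sup_{n\ge m}n^{a-\alpha}T(n^{-\gamma})$ is finite. It is therefore finite if $a(1+\gamma D_q)<\alpha$, and infinite if $a(1+\gamma D_q)>\alpha$.

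The dimension $D_q$ is nonincreasing in $q$, and it is continuous because $(1-q)D_q$ is convex. So the left side of (4) is continuous and strictly increasing in $a$. Theorem 4.2 completes the proof. ∎

**Proof of Corollary 4.7.** For (i), choose $D'<\min(d,\underline D)$ with $\theta<\gamma D'$. There is a set $E$ of positive mass such that $\mu(E\cap B(w,\rho))\le C\rho^{D'}$ for all balls. An $(r,K)$-cover contains mass at most $CKr^{D'}$ of $E$. For $r=m^{-\gamma}$ and $K=t$, this tends to zero. Thus $V_\mu(m,mt)\ge cm^{-\alpha}$.

For (ii), the terms of $V_\mu$ with $n\ge m^{1+\varepsilon}$ are at most $m^{-\alpha(1+\varepsilon)}$. For the other terms, $K=mt/n\ge m^{\theta-\varepsilon}$ and $r=n^{-\gamma}\ge m^{-\gamma(1+\varepsilon)}$. If $\theta>\gamma d$ and $\varepsilon$ is small, a single ball of radius 1 is affordable, so $U_\mu=0$. If $\theta>\gamma\overline D$, then (15) gives $U_\mu\le C(Kr^{D_q+\varepsilon})^{-a}$. This is polynomially small when $q$ is close to 1 and $\varepsilon$ is small. ∎

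**Proof of Corollary 6.1.** The simplex is an $(r,Cr^{-s})$-cover, using either one ball or a grid. This gives the upper bound. An $(r,K)$-cover has volume at most $CKr^s$. If $\mu$ has a nonzero absolutely continuous part, then $U_\mu(r,K)\ge c$ whenever $Kr^s$ is small enough. This gives the lower bound.

For the last claim, let $M=M(1)$, let $p\in\Delta$ be its left Perron vector, and let $\Theta$ be the diagonal matrix of natural parameters. The derivative of $M(\xi)$ at $\xi=1$ is $\Theta M$ plus a multiple of $M$. Consider the map from $R-1$ successive inputs to the prediction, started at $p$. Its Jacobian at $(1,\dots,1)$ is nonsingular if

$$p,\ p\Theta M,\ \dots,\ p\Theta M^{R-1}\quad\text{are linearly independent.}\tag{16}$$

It then stays nonsingular for nearby starting points and inputs. A long run of inputs near 1 brings the filter close to $p$ with positive probability. The following inputs have a positive conditional density. Hence (16) implies that $\mu$ has a nonzero absolutely continuous part.

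The determinant of the vectors in (16) is analytic on the convex set of positive stochastic matrices $A$. It remains to find one $A$ for which it is nonzero.

Choose a symmetric matrix $B$ with $B\mathbf 1=0$ and with distinct nonzero eigenvalues on $\mathbf 1^\perp$, none of whose eigenvectors in $\mathbf 1^\perp$ is orthogonal to $\Theta\mathbf 1$. For small $\eta>0$, the matrix $M_0=\mathbf 1\mathbf 1^{\top}+\eta B$ is positive. It satisfies (16) by the Vandermonde formula.

Let $\mathsf F=\operatorname{diag}(f_l(1))$. Let $\varrho$ be the Perron root of $\mathsf F^{-1}M_0$, and let $\mathsf U$ be the diagonal matrix of its right Perron vector. Then $A=\varrho^{-1}\mathsf U^{-1}\mathsf F^{-1}M_0\mathsf U$ is positive and stochastic, and $M(1)=\varrho^{-1}\mathsf U^{-1}M_0\mathsf U$. Condition (16) is invariant under scaling and diagonal conjugation. ∎

## Appendix G. Proof of Theorem 7.1

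*Step 1: changing the mixture.* For a finitely supported signed measure $G$ on $\Lambda$, put $z_G=\int z(\cdot,\lambda)\,dG$ and $\|G\|^2=\iint k_\Lambda\,dG\,dG$. Define $\operatorname{gap}_G$ accordingly. Then $\mathbb E\min z_G=-b_0\|G\|$, where $b_0=\mathbb E\max_{\mathcal X}Z>0$.

For probability measures $G$ and $G'$, the identity $z_G+z_{2G'-G}=2z_{G'}$ gives

$$\operatorname{gap}_G(x)\le2\operatorname{gap}_{G'}(x)+2\min z_{G'}-\min z_G-\min z_{2G'-G}.$$

By the parallelogram law, $\|G\|+\|2G'-G\|-2\|G'\|\le\|G-G'\|^2/\|G'\|$. Since $\|G'\|\ge c$, every random $\hat x$ satisfies

$$\mathbb E\operatorname{gap}_G(\hat x)\le2\,\mathbb E\operatorname{gap}_{G'}(\hat x)+C\|G-G'\|^2.\tag{17}$$

*Step 2: estimation.* Each of the three families has polynomials $p_a$ with $\mathbb E_\lambda p_a(\xi)=\lambda^a$. They are the scaled Hermite polynomials, $\xi^a/a!$, and the falling factorials, respectively. From the first $T$ inputs, let $\hat y_{ab}$ be the average of $p_a(\xi_i)p_b(\xi_{i+1})$. Its mean is

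$$y_{ab}=\sum_{i,j}\pi_iA_{ij}\lambda_i^a\lambda_j^b .$$

Geometric mixing gives $\mathbb E|\hat y_{ab}-y_{ab}|^4\le C/T^2$. We may assume that $T$ is large, since the bound is trivial for bounded $t$.

The determinant of $(y_{a+b,0})_{0\le a,b\le k}$ is positive for $k<R$ and zero for $k=R$. Let $\hat R$ be the first $k\in\{1,\dots,T\}$ for which its empirical version is below $T^{-1/4}$.

Given $R$, the means are the simple roots of the degree-$R$ orthogonal polynomial for the moments $y_{a0}$. The numbers $\pi_iA_{ij}$ follow by Vandermonde inversion, and $A$ follows by normalizing rows. With the means in increasing order, these operations are smooth near the true moments. Apply them to $\hat y$ with $\hat R$ regimes to get $\hat\vartheta$. If the result is not a valid model, use a fixed one-regime model.

Let $\mathcal A$ be the event that all moment errors with $a,b\le2R$ are at most $cT^{-1/4}$, and put $\eta=|\hat\vartheta-\vartheta|$. Then

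$$P(\mathcal A^c)\le C/T,\qquad \hat R=R\text{ on }\mathcal A,\qquad \mathbb E[\eta^4\mathbf 1_{\mathcal A}]\le C/T^2 .$$

As $z$ is independent of the inputs, $\mathcal A^c$ contributes at most $C/T$ to the gap.

*Step 3: the policy.* To a plan as in Section 5.2, associate the function

$$\Psi(w)=\min_{w'\in\Delta}\{n(w')^{-\alpha}+|w-w'|^2\}.$$

It takes values in $[0,1]$ and satisfies

$$\Psi(w)\le2\Psi(\tilde w)+2|w-\tilde w|^2.\tag{18}$$

In the epoch starting at $T$, compute $\hat\vartheta$ and its Blackwell measure $\hat\mu$. Choose a plan whose function $\hat\Psi$ minimizes $\int\Psi\,d\hat\mu$ to within $1/T$, and run its first phase at the estimated means. At a stage $t$ of the next epoch, compute the estimated filter $\hat w_t$. Return the decision for the point $w'$ that attains $\hat\Psi(\hat w_t)$.

*Step 4: the upper bound.* Work on $\mathcal A$, with $\tau$ chosen to be valid in a neighborhood of $\vartheta$. The entries of the estimated and true matrices $M(\xi)$ have ratios within $\exp(\pm C\eta(1+|\xi|))$. The contraction in (F1) gives

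$$|\hat w_k-w_k|\le C\eta\Big(1+\sum_{j\le k}\tau^{k-j}|\xi_j|\Big).\tag{19}$$

By Cauchy–Schwarz, $\mathbb E[|\hat w_t-w_t|^2\mathbf 1_{\mathcal A}]\le C/T$.

Now fix $\hat\vartheta$ and take $k=\lceil\ell^2\rceil$. The laws of $k$ inputs under $\vartheta$ and $\hat\vartheta$ have squared Hellinger distance at most $Ck\eta^2$. Indeed, this bounds the Kullback–Leibler divergence even when the regimes are observed. So the mean of a $[0,1]$-valued function under either law is at most twice its mean under the other, plus $Ck\eta^2$. Combining this with (F1), (18) and (19), every plan satisfies

$$\int\Psi\,d\mu\lesssim\int\Psi\,d\hat\mu+\eta^2+1/T,$$

and the same holds with $\mu$ and $\hat\mu$ exchanged. Comparing the chosen plan with the plan in (5) gives

$$\int\hat\Psi\,d\mu\lesssim V_\mu(m,mt)+\eta^2+1/T .$$

Since $t\ge2T$, facts (F1) and (F2) together with (18) give

$$\mathbb E[\hat\Psi(w_t)\mid\xi_1,\dots,\xi_T]\le C\int\hat\Psi\,d\mu+C\tau^T .$$

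Finally, condition on all inputs. Apply (17) with $G=\sum_lw_{t,l}\delta_{\lambda_l}$ and $G'=\sum_lw'_l\delta_{\hat\lambda_l}$, for which $\|G-G'\|\le C(|w_t-w'|+\eta)$. By Theorem 5.1 and (18), the conditional gap is

$$\lesssim\hat\Psi(w_t)+|\hat w_t-w_t|^2+\eta^2 .$$

Taking expectations and using $T>t/4$ proves the upper bound.

*Step 5: the lower bound.* Obtain $\vartheta'$ from $\vartheta$ by adding $u=ct^{-1/2}$ to $\lambda_1$. The Kullback–Leibler divergence between the two laws of $t$ inputs is at most $Ctu^2$. For small $c$, their total variation distance is therefore at most $1/2$.

Fix any input sequence, and let $G$ and $G'$ be the predictive mixtures under the two models. The function $g(\lambda)\prod_l(\lambda-\lambda_l)$ is a combination of derivatives of the kernel, so it belongs to the Hilbert space of $k_\Lambda$. Its integral under $G$ is zero. Its integral under $G'$ has size at least $cu$, because every predictive weight is at least $\min_{i,j}A_{ij}$. The angle between $G$ and $G'$ is thus at least $cu$.

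Given the inputs, the law of $(z,\hat x_t)$ is the same under both models, and

$$\mathbb E\big[\operatorname{gap}_G(\hat x_t)+\operatorname{gap}_{G'}(\hat x_t)\big]\ge b_0\big(\|G\|+\|G'\|-\|G+G'\|\big)\ge cu^2 .$$

Integrating against the minimum of the two input densities shows that one of the two models has $\mathrm{GAP}_t\ge c/t$. ∎
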